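# With a Refitted Scale, Q-Exponential UCB Has Regret Exponent min{1, 1/q} for Linear Objectives on the Sphere

Claude

*Autonomous unpublished manuscript*

## Abstract

The $q$-exponential upper confidence bound ($q$-UCB) of Suwandi, Lin, Yin and Zoubir has regret $\tilde O((\log T)^{1/q}\sqrt{T\gamma_T})$ when its hyperparameters are fixed. Their algorithm, however, refits them in every round by the $q$-exponential likelihood. We determine the effect of this refit for $0<q<2$ under Gaussian noise. We assume that the fit has a free scale common to the signal and noise variances, with all other hyperparameters in a compact set. For a Gaussian linear objective on the unit sphere of $\mathbb R^d$, $d\ge2$, we prove that $\limsup\log R_T/\log T=\min\{1,1/q\}$ almost surely, although $\gamma_T=O(\log T)$. The regret is sublinear exactly when $q\ge1$. On the circle, for $1\le q<2$, the lower limit is $1/2$, so the exponent oscillates forever. On every finite domain with at least two points, nonsingular Gram matrices and a nondegenerate Gaussian prior, the expected regret is linear for all $q<2$.

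## 1. Introduction

Bayesian optimization (BO) chooses its queries from a surrogate model whose hyperparameters are usually estimated during the search. Suwandi et al. [1] give the surrogate $q$-exponential tails, which are Gaussian at $q=2$ and heavier for smaller $q$. For fixed hyperparameters, they show that the heavier tails add only a power of $\log T$ to the GP-UCB regret bound [2]. Their Algorithm 1 and their experiments also use the $q$-exponential density as the likelihood for refitting. We ask how much of the guarantee survives this step.

Three lines of work bear on the question. The first concerns estimated hyperparameters. Expected improvement with a maximum-likelihood scale can fail on a suitably chosen noise-free objective [3], while GP-UCB has no-regret guarantees with an expanding function class [4] and with Gaussian maximum likelihood [5]. The second concerns incomplete learning. Myopic rules can settle on a wrong action with positive probability [6, 7, 8], and GP-UCB with a constant multiplier can have linear expected regret [9]. The third concerns linear bandits on the sphere. There the optimal regret has order $\sqrt T$ [10], and the design eigenvalues have been studied for low-regret algorithms [11] and for UCB with a large multiplier [12].

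These results do not settle the question. The $q$-exponential fit makes the exploration multiplier decay polynomially, so confidence-based arguments do not apply. Failure with positive probability is compatible with a guarantee at level $1-\delta$. On a curved domain, even a vanishing bonus may be enough to keep learning. We are not aware of an earlier exact regret exponent for UCB in this regime.

Our contributions are the following. They assume $0<q<2$, Gaussian noise and a free overall scale in the fit (assumption **H** below).

- For a Gaussian linear objective on the sphere and $1\le q<2$, almost surely $R_T=o(T^{1/q})$, and $R_T\gtrsim(T/\log T)^{1/q}$ infinitely often. For $q<1$ the regret is almost surely linear. The default $q=1.5$ of [1] thus has exponent $2/3$ (§3.3).
- In the same model, any multiplier $t^{-\kappa+o(1)}$ with $\kappa>0$ gives the exponent $\min\{1,1/2+\kappa\}$. The main tool is a supermartingale that follows the least explored direction (§3.2).
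- On the circle, for $1\le q<2$, the exponent oscillates between $1/2$ and $1/q$. On nondegenerate finite domains the expected regret is linear, and on many independent points the failure probability tends to one (§4).

Section 2 sets out the model and solves the likelihood fit. Section 3 proves the regret bounds on the sphere, Section 4 treats the circle and finite domains, and Section 5 concludes.

## 2. Background

### 2.1. Bayesian Optimization (BO)

We observe $y_t=f(x_t)+\varepsilon_t$ at points $x_t\in\mathcal X$, with independent noise $\varepsilon_t\sim\mathcal N(0,\sigma^2)$ and $\sigma>0$. The first $t_0\ge1$ points are chosen independently of $f$ and the noise. Let $\mathcal F_t$ be generated by this initial design and the first $t$ observations. All ties are broken measurably. The regret is $R_T=\sum_{t\le T}(\max f-f(x_t))$.

The surrogate has kernel $s\,k_\psi$ and noise variance $s\lambda$, where $k_\psi$ is continuous in a shape parameter $\psi$. We assume throughout:

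**(H)** The scale $s$ ranges over $(0,\infty)$. The parameter $\psi$ ranges over a compact set, and $\lambda$ over $[\lambda_-,\lambda_+]\subset(0,\infty)$. Either of the last two ranges may be a single point.

Let $K_t$ be the Gram matrix of $k_\psi$ on the queries, and let $k_t(x)$ be the vector of kernel values against them. The surrogate has mean $\mu_t(x)$ and variance $s\,v_t(x)$, where

$$
\mu_t(x)=k_t(x)^\top(K_t+\lambda I)^{-1}y,\qquad v_t(x)=k_\psi(x,x)-k_t(x)^\top(K_t+\lambda I)^{-1}k_t(x).
$$

We write $A_t\lesssim B_t$ if almost surely $A_t\le CB_t$ for all large $t$, where the finite constant $C$ may be random. The symbol $\asymp$ denotes bounds in both directions.

### 2.2. The $q$-Exponential Likelihood

With $C_t=K_t+\lambda I$, $Q_t=y^\top C_t^{-1}y$ and $r=Q_t/s$, the likelihood maximized in [1, Eq. (3)] is

$$
p(y)=\tfrac q2(2\pi)^{-t/2}\,|sC_t|^{-1/2}\,r^{(q/2-1)t/2}\exp(-r^{q/2}/2).\tag{1}
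$$

The following is an instance of a classical property of elliptical likelihoods.

**Proposition 1** (Elliptical fit [13]). *Assume (H) and $y\ne0$. The maximizing pairs $(\psi,\lambda)$ in (1) do not depend on $q$, and the maximizing scale is $\hat s_t=Q_t/t^{2/q}$.*

*Proof.* Substituting $s=Q_t/r$ gives

$$
\log p=\text{const}-\tfrac12\log|C_t|-\tfrac t2\log Q_t+\big(\tfrac{qt}4\log r-\tfrac12r^{q/2}\big).
$$

The variable $r$ ranges freely over $(0,\infty)$, and the bracket is largest at $r^{q/2}=t$. The terms involving $(\psi,\lambda)$ do not involve $q$. ∎

## 3. Refitted $q$-UCB

We first write the algorithm as UCB with a decaying multiplier (§3.1). We then bound the smallest design eigenvalue on the sphere from both sides (§3.2) and deduce the regret (§3.3).

### 3.1. The Refitted Acquisition

On a finite domain, [1] uses $\rho_t=\Lambda_t^{1/q}$ with $\Lambda_t=2\log(|\mathcal X|t^2\pi^2/(6\delta))$. We allow any positive deterministic $\rho_t\asymp(\log t)^{1/q}$. This also covers the schedules obtained by discretizing a compact domain.

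**Definition 1** (Refitted $q$-UCB). After $t\ge t_0$ observations, maximize (1), evaluate $\mu_t,v_t,Q_t$ at the maximizer, and query

$$
x_{t+1}\in\arg\max_x\ \mu_t(x)+w_t\sqrt{v_t(x)},\tag{2}
$$

where

$$
w_t=\rho_{t+1}\sqrt{\hat s_t}=\rho_{t+1}\,t^{1/2-1/q}\sqrt{Q_t/t}.\tag{3}
$$

**Remark 1** (Effect and scope of the refit). Under (H), the fitted mean equals that of a GP fitted to the same data, so (1) gives outliers no less weight. The bonus in (2) is $(\Lambda_{t+1}/t)^{1/q-1/2}$ times the bonus of refitted GP-UCB. It is the smaller of the two as soon as $t>\Lambda_{t+1}$.

Assumption (H) describes the common practice of fitting both variances, but [1] does not list the parameters it fits. Our results do not cover a fit in which the noise variance is held fixed or $s$ has a positive lower limit.

### 3.2. Exploration on the Sphere

For the rest of this section we assume:

**(S)** $\mathcal X$ is the unit sphere of $\mathbb R^d$ with $d\ge2$, the kernel is $k(x,x')=x^\top x'$, and $f(x)=\theta^\top x$ with $\theta\sim\mathcal N(0,I)$ independent of the noise.

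The maximum information gain of this kernel is $\gamma_T=O(\log T)$ [2]. The maximizer is $x^*=\theta/|\theta|$, and

$$
f(x^*)-f(x)=\tfrac12|\theta|\,|x-x^*|^2.\tag{4}
$$

Put

$$
V_t=\sigma^2I+\sum_{i\le t}x_ix_i^\top,\qquad m_t=V_t^{-1}\sum_{i\le t}y_ix_i,\qquad h_t=x_{t+1}^\top V_t^{-1}x_{t+1}.
$$

The true posterior of $\theta$ given $\mathcal F_t$ is $\mathcal N(m_t,\sigma^2V_t^{-1})$. Its mean evolves by

$$
m_{t+1}=m_t+\sigma\sqrt{1+h_t}\;\xi_{t+1}V_{t+1}^{-1}x_{t+1},\tag{5}
$$

where the standardized prediction error $\xi_{t+1}$ is $\mathcal N(0,1)$ and independent of $\mathcal F_t$.

Let $\ell_t$ be the smallest eigenvalue of $V_t$. It is nondecreasing and lies in $[\sigma^2,\sigma^2+t]$. Let $n_t$ be a corresponding unit eigenvector, chosen as a measurable function of $V_t$, and set $\zeta_t=\sqrt{\ell_t}\,\theta^\top n_t/\sigma$.

The first lemma holds for any query rule. Part (c) is a pathwise form of the trade-off behind the lower bound in [10].

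**Lemma 2** (Posterior error).

(a) *Almost surely $m_t$ is bounded, and $|m_t-\theta|^2\lesssim\log\log(\ell_t+3)/\ell_t$.*

(b) *Every stopping time $\tau$ satisfies $\Pr(\tau<\infty,\ |\zeta_\tau|\le\epsilon)\le\epsilon$. Hence, for any stopping times $\tau_1,\tau_2,\dots$, the event that all are finite and $\zeta_{\tau_j}\to0$ is null.*

(c) $1+R_t\gtrsim\ell_t+t\zeta_t^2/\ell_t$.

*Proof.* (a) The martingale $m_t=\mathrm E[\theta\mid\mathcal F_t]$ converges, which settles the case of bounded $\ell_t$. Let $\tau_j$ be the first time that $\ell_t\ge2^j$. On $\{\tau_j<\infty\}$, given $\mathcal F_{\tau_j}$, each coordinate $Z$ of $2^{j/2}(\theta-m_{\tau_j})/\sigma$ is centered Gaussian with variance at most one. So $\mathrm E[e^{Z^2/4}\mid\mathcal F_{\tau_j}]\le\sqrt2$.

By Doob's inequality, each of $Z^2$ and $\sup_{t\ge\tau_j}\mathrm E[Z\mid\mathcal F_t]^2$ exceeds $8\log j$ with probability at most $\sqrt2/j^2$. The Borel–Cantelli lemma gives $\sup_{t\ge\tau_j}|m_t-\theta|^2\lesssim2^{-j}\log j$. Take $j=\lfloor\log_2\ell_t\rfloor$.

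(b) Given $\mathcal F_t$, the variable $\zeta_t$ is Gaussian with variance one, so its density is below $1/2$. The second claim follows from Fatou's lemma on letting $\epsilon\downarrow0$.

(c) Let $D_t=\sum_{i\le t}|x_i-x^*|^2=2R_t/|\theta|$. Testing $V_t$ on a unit vector orthogonal to $x^*$ gives $\ell_t\le\sigma^2+D_t$. Summing $(n_t^\top x^*)^2\le2|x_i-x^*|^2+2(n_t^\top x_i)^2$ over $i\le t$ gives

$$
\frac{\sigma^2\,t\zeta_t^2}{|\theta|^2\ell_t}=t(n_t^\top x^*)^2\le2D_t+2\ell_t\le4D_t+2\sigma^2.\qquad∎
$$

Lemmas 3 and 5 concern rule (2) with any adapted $\lambda_t\in[\lambda_-,\lambda_+]$ and any positive, adapted, almost surely bounded $w_t$. Let $c_t>0$ be the maximum value in (2).

**Lemma 3** (The selected point).

(a) *$m_t=c_t(x_{t+1}-\eta_tV_t^{-1}x_{t+1})$ for an $\mathcal F_t$-measurable $\eta_t$ with $|\eta_t|\lesssim1+w_t\sqrt t/c_t$.*

(b) $|c_tx_{t+1}-\theta|^2+|x_{t+1}-x^*|^2\lesssim\log\log(\ell_t+3)/\ell_t$.

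(c) $\ell_t^2\log t\gtrsim\sum_{t/2\le i\le t}w_i^2$.

*Proof.* Drop the index $t$ and write $x=x_{t+1}$. The matrix $W=V+(\lambda-\sigma^2)I$ has the same eigenvectors as $V$, and their eigenvalues agree up to constant factors. Let $\hat\ell$ be its smallest eigenvalue, and put

$$
\hat m=W^{-1}Vm,\qquad\omega=w\sqrt\lambda,\qquad u=(x^\top W^{-1}x)^{1/2}.
$$

The acquisition at a point $z$ is $\hat m^\top z+\omega(z^\top W^{-1}z)^{1/2}$. It is homogeneous of degree one, so its Lagrange multiplier on the sphere is its maximum value:

$$
\hat m+(\omega/u)W^{-1}x=cx.\tag{6}
$$

(a) Multiply (6) by $V^{-1}W$. This gives the identity with $\eta=\omega/(cu)+\sigma^2-\lambda$. The bound follows from $u^2\ge1/(t+\lambda_+)$.

(b) We have $|\hat m-m|=|\sigma^2-\lambda|\,|W^{-1}m|\lesssim1/\ell$ and $|W^{-1}x|/u\le\hat\ell^{-1/2}$. Combine (6) with Lemma 2(a), and use $|x-x^*|\le2|cx-\theta|/|\theta|$.

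(c) We first verify the optimality condition familiar from trust-region problems [14]:

$$
\omega\le cu\hat\ell.\tag{7}
$$

By (6), $n^\top\hat m=(c-\omega/(u\hat\ell))\,n^\top x$. Reflecting $x$ in $n^\perp$ preserves the bonus, so optimality gives $(n^\top\hat m)(n^\top x)\ge0$. This proves (7) if $n^\top x\ne0$. If $n^\top x=0$, the acquisition along $x\cos\varphi+n\sin\varphi$ has second derivative $\omega/(u\hat\ell)-c$ at $\varphi=0$, and (7) follows again.

By (b), $c_t$ is bounded, so (7) gives $w_t^2\lesssim\ell_t^2h_t$. Also $h_i\le\sigma^{-2}$ and $\prod_{i<t}(1+h_i)=\det(V_t/\sigma^2)\le(1+t/\sigma^2)^d$. Thus $\sum_{i\le t}h_i\lesssim\log t$, and (c) follows because $\ell_i$ is nondecreasing. ∎

Part (c) says that the bonus forces $\ell_t$ up to about $w_t\sqrt t$. The harder fact is that $\ell_t$ cannot stay far above this level. It rests on the following inequality: a query turns the least explored direction away from the queried point.

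**Lemma 4** (Rank-one update). *Let $V\succ0$ and $V'=V+xx^\top$ have smallest eigenvalues $\ell,\ell'$, with any corresponding unit eigenvectors $n,n'$. Put $a=n^\top x$, $a'=n'^\top x$ and $g=x^\top V^{-1}x-a^2/\ell$. Then*

$$
(1+g)|a'|\le|a|,\qquad \ell+a'^2\le\ell'\le\ell+a^2.
$$

*Proof.* Use coordinates in an orthonormal eigenbasis of $V$ that starts with $n$, with eigenvalues $\nu_1\le\dots\le\nu_d$. Then $g=\sum_{j\ge2}x_j^2/\nu_j$, and the eigenvector equation for $n'$ reads $(\nu_j-\ell')n'_j=-a'x_j$. For $j\ge2$, interlacing gives $0\le\nu_j-\ell'\le\nu_j$, so

$$
a'x_jn'_j=-(\nu_j-\ell')n_j'^2\le-(\nu_j-\ell')^2n_j'^2/\nu_j=-a'^2x_j^2/\nu_j.
$$

Therefore $a'^2=\sum_{j\ge1}a'x_jn'_j\le|a'||a|-a'^2g$, which is the first claim. The second follows from $\ell'=n'^\top Vn'+a'^2$ and $\ell'\le n^\top V'n$. ∎

**Lemma 5** (Exploration stalls). *Almost surely, $\liminf_{t}\ell_t/(1+w_t\sqrt t)<\infty$.*

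*Proof.* We follow $p_t=n_t^\top m_t$. Use the notation of Lemma 4 for the update from $V_t$ to $V_{t+1}$, drop the index $t$, and put

$$
\alpha=\eta/\ell,\qquad\chi=(1+h)\ell/\ell'.
$$

All these quantities, including $a'$ and $\ell'$, are $\mathcal F_t$-measurable. Lemma 4 gives $1\le\chi\le1+h$. By Lemma 3(a), the identity $V^{-1}x=(1+h)V'^{-1}x$ and (5),

$$
p_t=c(1-\alpha)a,\qquad p_{t+1}=c(1-\alpha\chi)a'+\frac{\sigma\sqrt{1+h}}{\ell'}\,a'\xi_{t+1}.\tag{8}
$$

Call round $t$ *quiet* if

$$
|\alpha|\le1/50,\qquad h\le1,\qquad c\ell\ge8\sigma,\qquad g\ge0.9/t.
$$

This event is $\mathcal F_t$-measurable. In a quiet round, (8) takes the form $p_{t+1}=c(1-\alpha\chi)a'(1+B\xi_{t+1})$, where $B$ is $\mathcal F_t$-measurable and $B^2\le2/(8\cdot0.96)^2<1/24$.

*Step 1: the predictable factor contracts.* Consider a quiet round with $a'\ne0$, and put $\phi=|a|/|a'|\ge1+g$. Lemma 4 gives

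$$
\chi\le\frac{1+g+a^2/\ell}{1+a'^2/\ell}\le\phi^2.
$$

Since $\chi-1\le2\log\chi$ on $[1,2]$,

$$
0<\frac{1-\alpha\chi}{1-\alpha}\le1+\frac{\chi-1}{49}\le\chi^{2/49}\le\phi^{0.1}.
$$

Moreover $\phi\ge1+0.9/t\ge(1+1/t)^{0.9}$. Hence

$$
|c(1-\alpha\chi)a'|\le\phi^{-0.9}|p_t|\le\Big(\frac t{t+1}\Big)^{0.8}|p_t|.\tag{9}
$$

The inequality between the outer terms also holds when $a'=0$.

*Step 2: the noise does not increase the square root in expectation.* For every real $z$,

$$
\tfrac12\big(|1+z|^{1/2}+|1-z|^{1/2}\big)\le1-z^2/8+z^4.
$$

For $|z|\le1$ this follows from the binomial series. For $|z|>1$ the left side is at most $|z|^{1/2}\le(1+z^4)/2$, which is below the right side. By the symmetry of $\xi_{t+1}$, in a quiet round

$$
\mathrm E\big[|1+B\xi_{t+1}|^{1/2}\mid\mathcal F_t\big]\le1-B^2/8+3B^4\le1.
$$

Start the process $t^{0.4}|p_t|^{1/2}$ at any fixed time, and stop it at the first round from then on that is not quiet. By (9) it is a nonnegative supermartingale, so it is almost surely bounded. Taking a countable union over starting times, $p_t=O(t^{-0.8})$ almost surely on the event that all late rounds are quiet.

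*Step 3: conclusion.* Consider the event $\ell_t/(1+w_t\sqrt t)\to\infty$. On it $\ell_t\to\infty$, so Lemma 3(b) gives $c_t\to|\theta|>0$ and $x_t\to x^*$. It follows that $h\le1/\ell\to0$ and $c\ell\to\infty$. Lemma 3(a) gives $\alpha\to0$.

Also $V_t/t\to x^*x^{*\top}$. Since $d\ge2$, this implies $n_t^\top x^*\to0$. Thus $a\to0$, and $g\ge(1-a^2)/(t+\sigma^2)\ge0.9/t$ eventually.

All late rounds are therefore quiet, and Step 2 and (8) give $a=O(t^{-0.8})$. The increments $\ell_{t+1}-\ell_t\le a^2$ are then summable, contradicting $\ell_t\to\infty$. The event is null. ∎

### 3.3. The Regret Exponent

**Theorem 6** (Regret of refitted $q$-UCB). *Under (H) and (S), the following hold almost surely.*

(i) *If $1\le q<2$, then*

$$
R_T\lesssim T^{1/q}\,\frac{\log\log T}{(\log T)^{1/q-1/2}}=o(T^{1/q}),\qquad\limsup_{T\to\infty}\frac{R_T}{(T/\log T)^{1/q}}>0.
$$

(ii) *If $0<q<1$, then $\liminf_t\,(f(x^*)-f(x_t))>0$, so $R_T\asymp T$.*

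*Proof.* The matrices $K_t+\lambda I$ and $K_t+\sigma^2I$ are comparable, uniformly over $\lambda\in[\lambda_-,\lambda_+]$. The prediction-error decomposition gives $y^\top(K_t+\sigma^2I)^{-1}y=\sum_{i\le t}\xi_i^2$. Hence $Q_t\asymp t$, and by (3),

$$
w_t\asymp t^{1/2-1/q}(\log t)^{1/q}\to0.\tag{10}
$$

Lemmas 3 and 5 therefore apply.

(i) Lemma 3(c) gives $\ell_t\gtrsim t^{1-1/q}(\log t)^{1/q-1/2}$, which tends to infinity. Summing Lemma 3(b) and using (4) proves the upper bound.

For an integer $A$, let $\tau_j$ be the first $t\ge\max\{j,t_0\}$ with $\ell_t\le A(1+w_t\sqrt t)$. By Lemma 5, almost surely there is an $A$ for which every $\tau_j$ is finite. Applying Lemma 2(b) to each $A$, we then have $\limsup_j|\zeta_{\tau_j}|>0$. At these times, (10) gives $t/\ell_t\gtrsim(t/\log t)^{1/q}$. Lemma 2(c) proves the lower bound.

(ii) Now $w_t\sqrt t\to0$, so Lemma 5 shows that the nondecreasing sequence $\ell_t$ is bounded. Thus $V_t^{-1}$ decreases to a matrix $P\ne0$. Martingale convergence of the conditional characteristic functions shows that $\theta$ given $\mathcal F_\infty$ is Gaussian with covariance $\sigma^2P$.

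Let $z$ be the first nonzero column of $P$. Then $z^\top Pz>0$, so $z^\top x^*\ne0$ almost surely. On the other hand, $P\preceq V_t^{-1}$ implies $PV_tP\preceq P$. Hence $z^\top V_tz$ is bounded, and $z^\top x_t\to0$. So $\liminf|x_t-x^*|>0$, and (4) finishes the proof. ∎

**Corollary 7** (Cost of a decaying multiplier). *Under (S), run (2) with adapted $\lambda_t\in[\lambda_-,\lambda_+]$ and a positive adapted multiplier satisfying $w_t=t^{-\kappa+o(1)}$ almost surely, where $\kappa>0$. Then almost surely*

$$
\limsup_{T\to\infty}\frac{\log R_T}{\log T}=\min\{1,\tfrac12+\kappa\}.
$$

*Proof.* Lemma 3(c) gives $\ell_t\ge t^{(1/2-\kappa)_+-o(1)}$. Lemma 5 gives $\ell_t\le t^{(1/2-\kappa)_++o(1)}$ along the stopping times used above. Apply Lemmas 3(b), 2(b) and 2(c) as in the proof of Theorem 6(i). ∎

In particular, multiplying $\rho_t$ by $t^{\beta+o(1)}$ with $0\le\beta<1/q-1/2$ gives the exponent $\min\{1,1/q-\beta\}>1/2$. No polylogarithmic change to the width restores the rate $\sqrt T$.

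## 4. Examples

We now show that the upper limit in Theorem 6 cannot in general be replaced by a limit, and that finite domains can be worse than the sphere.

### 4.1. Oscillating Regret on the Circle

**Theorem 8** (Oscillation). *Assume (H) and (S) with $d=2$ and $1\le q<2$. Almost surely, refitted $q$-UCB satisfies*

$$
\liminf_{T\to\infty}\frac{\log R_T}{\log T}=\frac12,\qquad\limsup_{T\to\infty}\frac{\log R_T}{\log T}=\frac1q.
$$

*Proof.* The upper limit is given by Theorem 6. Lemma 2(c) gives $1+R_t\gtrsim\sqrt t\,|\zeta_t|$. By Lemma 2(b) and Borel–Cantelli, $|\zeta_{2^j}|\ge j^{-2}$ eventually. Since $R_T$ is nondecreasing, the lower limit is at least $1/2$.

For the reverse inequality, let $e_t$ be a unit vector orthogonal to $n_t$. Let $D(x,z)$ be the absolute sine of the angle between $x$ and $z$, which is a metric on lines. Then

$$
\sum_{i\le t}D(x_i,e_t)^2\le\ell_t,\qquad|\zeta_t|=|\theta|\sqrt{\ell_t}\,D(e_t,x^*)/\sigma.\tag{11}
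$$

Since $\ell_t\to\infty$, Lemma 3(b) gives $x_t\to x^*$, and hence $D(e_t,x^*)\to0$. Fix a rational $\beta\in(1-1/q,1/2)$.

First, $\ell_t>t^\beta$ infinitely often, almost surely. Otherwise (11) gives $tD(e_t,e_{2t})^2\le2\ell_t+2\ell_{2t}=O(t^\beta)$. Summing the distances along $t,2t,4t,\dots$ yields $D(e_t,x^*)=O(t^{(\beta-1)/2})$. Then $\zeta_t=O(t^{\beta-1/2})\to0$, a null event by Lemma 2(b).

Second, Lemma 5 and (10) give arbitrarily large $t$ with $\ell_t\le(t/2)^\beta$. For such a $t$, let $T$ be the last earlier time with $\ell_T>T^\beta$. Monotonicity of $\ell_t$ forces $2T<t$. So there are arbitrarily large $T$ with

$$
T^\beta<\ell_T\le\ell_{2T}\le(2T)^\beta.
$$

For these $T$, Lemma 3(b) gives $D(x_i,x^*)^2=O(T^{-\beta}\log\log T)$ for all $T<i\le2T$. By (11), one such $i$ has $D(x_i,e_{2T})^2\le\ell_{2T}/T$. Hence $D(e_{2T},x^*)^2=O(T^{-\beta}\log\log T)$.

Finally, $|x_i-x^*|\le2D(x_i,x^*)$ for all but finitely many $i$. By (4) and (11),

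$$
R_{2T}=O\big(1+\ell_{2T}+T\,D(e_{2T},x^*)^2\big)=O(T^{1-\beta}\log\log T).
$$

Let $\beta\uparrow1/2$. ∎

### 4.2. Linear Regret on Finite Domains

Finite domains are the setting of the regret theorem in [1]. Part (i) below follows the classical incomplete-learning argument [6, 9]. Part (ii) shows that the failure cannot be absorbed into the confidence level $\delta$.

**Proposition 9** (Finite domains). *Assume (H) and $0<q<2$, and run refitted $q$-UCB.*

(i) *Let $2\le|\mathcal X|<\infty$, let every $k_\psi$ have a nonsingular Gram matrix on $\mathcal X$, and let $f$ have a positive density on $\mathbb R^{\mathcal X}$. Then $\Pr(\liminf R_T/T\ge1)>0$. In particular, $\liminf\mathrm E R_T/T>0$.*

(ii) *Let $|\mathcal X|=M$, $k(x,x')=\mathbf 1\{x=x'\}$, $f\sim\mathcal N(0,I)$ and $\rho_t=\Lambda_t^{1/q}$. As $M\to\infty$ with all other parameters fixed, the probability that $R_T\ge\frac12T\sqrt{\log M}$ for every $T$ tends to one.*

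*Proof.* Give each point its own independent noise stream. Let $N_t(x)$ and $\bar y_t(x)$ be the visit count and sample mean at $x$, with $\bar y_t(x)=0$ if $x$ is unvisited.

(i) Since $Q_t\le|y|^2/\lambda_-=O(t)$, we have $w_t\to0$. Let $K$ be the fitted Gram matrix on $\mathcal X$. Its eigenvalues are bounded above and below by compactness. The vector $\mu_t$ minimizes

$$
\sum_xN_t(x)(\bar y_t(x)-\mu(x))^2+\lambda\mu^\top K^{-1}\mu.
$$

Comparison with $\mu=\bar y_t$ shows that $\mu_t$ is bounded. The first-order condition then gives $\mu_t(x)-\bar y_t(x)=O(1/N_t(x))$. So the acquisition converges to $f(x)$ at each point visited infinitely often. If $f$ is injective, almost surely there is only one such point.

Let $A_{x,j}$ be the event that all queries after time $j$ equal $x$, and let $A_x=\bigcup_jA_{x,j}$. The laws of the first $j$ observations under any two objectives are equivalent. Given $\mathcal F_j$, the probability of $A_{x,j}$ depends on $f$ only through $f(x)$. Hence

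$$
\{f:\Pr(A_x\mid f)>0\}=\{f:f(x)\in S_x\}
$$

for some Borel set $S_x$. These sets cover all injective $f$, so some $S_x$ has positive Lebesgue measure. The event $\{f(x)\in S_x,\ \max f>f(x)+1\}\cap A_x$ then has positive probability.

(ii) With probability tending to one, we have $\max|f|\le\log M$, $\max f\ge1.4\sqrt{\log M}$, and $\sum_{i\le t}\varepsilon_i^2\le t\log^2M$ for all $t$. On this event $Q_t/t\le4\log^2M/\lambda_-$. For large $M$, (3) then gives $w_t<1$ for all $t\ge J:=\lceil M^{1/4}\rceil$. An unvisited point has acquisition value $w_t$.

Call a point *attractive* if every running mean of its observation stream is at least $1+\lambda_+$. Once visited, such a point always has $\mu_t(x)=N_t(x)\bar y_t(x)/(N_t(x)+\lambda)\ge1$. So if one of the first $J$ distinct points visited is attractive, at most $J$ points are ever visited.

The value and stream of each newly visited point are independent of those of the earlier ones. By the strong law of large numbers, the point is attractive with a probability $p>0$ that does not depend on $M$. Thus at most $J$ points are ever visited, except with probability $(1-p)^J+o(1)$.

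The probability that one of the first $J$ visited points has value above $0.9\sqrt{\log M}$ is at most $JM^{-0.405}\to0$. Outside these exceptional events, every query loses at least $\frac12\sqrt{\log M}$. ∎

In (ii), the posterior under the true hyperparameters is Gaussian. It therefore satisfies the tail assumption of [1] at every width $\rho_t\ge1$, which is all that their proof uses. Their guarantee holds for this example with the true hyperparameters fixed, and fails once the scale is refitted.

## 5. Conclusion

When the overall scale is free, the $q$-exponential likelihood multiplies the fitted variance by $t^{1-2/q}$. The fixed-hyperparameter guarantee of [1] then does not extend to refitted $q$-UCB for any $q<2$. For Gaussian linear objectives on the sphere, the upper regret exponent is exactly $\min\{1,1/q\}$, and the regret is sublinear precisely when $q\ge1$. On nondegenerate finite domains the expected regret is linear. Multiplying the fitted variance by $t^{2/q-1}$ recovers the Gaussian fit, and Corollary 7 shows that no smaller power restores the exponent $1/2$. We leave open the fit with a fixed noise variance, the refitted $q$-EI rule, and infinite-rank kernels on continuous domains.

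## References

[1] R. C. Suwandi, Z. Lin, F. Yin, and A. M. Zoubir, "Robust Bayesian optimization with q-exponential surrogates," arXiv:2609.32775, 2026.

[2] N. Srinivas, A. Krause, S. M. Kakade, and M. W. Seeger, "Information-theoretic regret bounds for Gaussian process optimization in the bandit setting," *IEEE Trans. Inf. Theory*, vol. 58, 2012.

[3] A. D. Bull, "Convergence rates of efficient global optimization algorithms," *J. Mach. Learn. Res.*, vol. 12, 2011.

[4] F. Berkenkamp, A. P. Schoellig, and A. Krause, "No-regret Bayesian optimization with unknown hyperparameters," *J. Mach. Learn. Res.*, vol. 20, 2019.

[5] H. Wang, "Convergence rates of GP-UCB with estimated covariance parameters," arXiv:2612.01049, 2026.

[6] M. Rothschild, "A two-armed bandit theory of market pricing," *J. Econ. Theory*, vol. 9, 1974.

[7] T. L. Lai and H. Robbins, "Iterated least squares in multiperiod control," *Adv. Appl. Math.*, vol. 3, 1982.

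[8] N. B. Keskin and A. Zeevi, "On incomplete learning and certainty-equivalence control," *Oper. Res.*, vol. 66, 2018.

[9] S. Takeno, Y. Inatsu, and M. Karasuyama, "Regret analysis for randomized Gaussian process upper confidence bound," *J. Artif. Intell. Res.*, 2025.

[10] P. Rusmevichientong and J. N. Tsitsiklis, "Linearly parameterized bandits," *Math. Oper. Res.*, vol. 35, 2010.

[11] D. Banerjee, A. Ghosh, S. R. Chowdhury, and A. Gopalan, "Exploration in linear bandits with rich action sets and its implications for inference," in *Proc. AISTATS*, 2023.

[12] W. Fan, K. Tan, and Y. Wei, "Statistical inference under adaptive sampling with LinUCB," arXiv preprint, 2025.

[13] T. W. Anderson, K.-T. Fang, and H. Hsu, "Maximum-likelihood estimates and likelihood-ratio criteria for multivariate elliptically contoured distributions," *Canad. J. Statist.*, vol. 14, 1986.

[14] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, 1983.
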